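# Optimal aspiration levels in matching games with unbreakable marriages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the First Choice model of Laureti and Zhang, $N$ men and $N$ women with uniformly random preferences relax their demands by one rank per step, and two singles marry for good as soon as they accept each other. We ask whether another schedule of aspiration levels would serve the population better. A schedule may differ between agents and may react to all past marriages, but it has no other information on the preferences. Acceptable ranks are capped at a threshold $\delta$ with $\sqrt N\ll\delta\ll N$. We prove that, as $N\to\infty$, First Choice has the lowest expected rank, $\frac{3\pi}{8}\sqrt N$, among schedules that only relax, by $o(\sqrt N)$ ranks per step. If aspirations may move freely, the optimum is $\frac{\pi}{2\sqrt2}\sqrt N$, still worse than the best stable matching. Both results follow from a sharp inequality for adaptive matching processes with small success probabilities.

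## 1 Satisficing as a market institution

Many markets clear without a matchmaker and without second thoughts. A buyer or an employer decides what would be good enough, signs with the first willing partner who meets that standard, and becomes less demanding while the search goes on. Laureti and Zhang [1] brought this behavior into the Marriage Problem of Gale and Shapley [2] under the name *First Choice* (FC). Their mean-field estimate and simulations put its average rank only modestly above that of the best stable matching.

First Choice is one convention among many. Some agents could concede early while others wait, the two sexes could take turns, or an authority could watch the weddings and adjust everybody's standards accordingly. Reference [1] asks whether an individual gains by changing pace. Here we ask the collective question: **which schedule of aspirations is best for the population, and can it close the gap to the stable optimum?**

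There is reason to expect a gain from staggering the agents. In a sparse random graph, serving the vertices one at a time gives a larger matching than examining all edges in random order [3,4]. For the average rank we find that there is no such gain. Under the assumptions of Section 2, no gradual schedule of concessions beats First Choice to leading order. Aspirations that also move backwards can save about six percent, and no more.

The closest rigorous work is of two kinds. The first analyzes particular greedy rules [3,4,5]. For instance, Ahlberg, Deijfen and Sfragara [5] show that cheapest-first matching with independent exponential costs has limiting cost density $(1+s)^{-2}$. The second studies *query-commit* matching, where an edge found to be present must be used [6,7]. For weighted bipartite graphs it provides constant-factor guarantees, from $1-1/e$ [8] to the recent $0.698$ [9]. Our question needs a sharp bound over all adaptive policies. We prove one for concave costs in the mean-field setting, where the density $(1+s)^{-2}$ turns out to be extremal.

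## 2 Average energy with unbreakable marriages

Each of $N$ men and $N$ women has an independent, uniformly random preference list. As in [1], $h(m,w)$ is the rank of woman $w$ for man $m$, and $f(w,m)$ is the rank of $m$ for $w$.

Each pair is independently *acquainted* with a fixed probability $\alpha\in(0,1]$, and only acquainted pairs can marry. This is a symmetric variant of the partial information of [1]; the two models coincide for $\alpha=1$. The natural unit of rank is
$$\nu=\sqrt{N/\alpha}.$$

The *energy* of a married agent is the rank of the spouse. Following [1], nobody accepts a rank above a threshold $\delta$, and a single agent has energy $\delta+1$. Unless stated otherwise, $N\to\infty$ and
$$\delta/\sqrt N\to\infty,\qquad \delta/N\to0. \tag{1}$$
Let $\epsilon_M$ and $\epsilon_W$ be the expected average energies of men and women, and let $\epsilon=(\epsilon_M+\epsilon_W)/2$.

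To allow unequal treatment of the sexes, fix $\lambda>0$ and put $e(x,y)=\lambda x+y/\lambda$. Set $e_m=e(h(m,w),f(w,m))$ if $m$ marries $w$, and $e_m=e(\delta+1,\delta+1)\ge2\delta$ if he stays single. There are as many single men as single women, so
$$\lambda\epsilon_M+\epsilon_W/\lambda=\frac1N\,\mathbb E\sum_m e_m .$$

A *test* $(m,w,x,y)$ involves two singles and two ranks $x,y\le\delta$. It succeeds if the pair is acquainted, $h(m,w)=x$ and $f(w,m)=y$. In that case the two marry for good.

A *protocol* makes tests one at a time, without repetition, and may stop whenever it likes. Its choices may depend on the earlier outcomes and on independent random numbers. It has no other access to the lists or the acquaintances.

Aspiration levels fit this scheme. Suppose man $m$ accepts ranks up to a *cutoff* $a_m$, and woman $w$ up to $b_w$. Marrying the mutually acceptable singles means making all outstanding tests with $x\le a_m$ and $y\le b_w$. The order of the tests settles any conflicts.

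### 2.1 Ground State and Optimal Stable State

For $\alpha=1$ there are two classical benchmarks, both of which use the full lists. The statistical-mechanics calculation of [10] gives an average energy of about $0.81\sqrt N$ for the Ground State, the matching of least energy. Pittel [11] proved that with high probability the best stable matching has average energy $(1+o(1))\sqrt N$. He also proved that the average energies of the two sexes in stable matchings have product $(1+o(1))N$. We use these results only for comparison.

### 2.2 First Choice and other concession protocols

A *concession protocol* runs in rounds. The cutoffs start at zero, never decrease and never exceed $\delta$. Each grows by at most $r$ per round, where $r=o(\sqrt N)$. Within these limits the increments may depend on the agent and on the whole history. After each update, the outstanding tests are made in any order, omitting those that involve someone who has married meanwhile.

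First Choice is the case $a_m=b_w=n$ in round $n$, with tests ordered by increasing $x+y$. The class also contains mixtures of fast and slow agents, and schedules in which agents move one at a time.

**Theorem 1.** *Under (1), every concession protocol satisfies*
$$\lambda\epsilon_M+\epsilon_W/\lambda\ \ge\ \Big(\frac{3\pi}{4}-o(1)\Big)\nu. \tag{2}$$
*Asymptotic equality holds for the cutoffs $a_m=\lfloor n/\lambda\rfloor$ and $b_w=\lfloor\lambda n\rfloor$ in round $n$, capped at $\delta$, with tests ordered by increasing $e$. In particular, First Choice is asymptotically optimal among concession protocols, with $\epsilon=(3\pi/8+o(1))\nu$.*

The value $3\pi/8$ for First Choice was obtained heuristically in [1]. The main content of the theorem is the lower bound.

### 2.3 Arbitrary protocols

The *greedy protocol* makes all available tests in order of increasing $e(x,y)$. For $\lambda=1$ it can be run with cutoffs that oscillate: at stage $n$, for $x=1,\dots,n-1$ in turn, all men use the cutoff $x$ and all women use $n-x$, both capped at $\delta$.

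Call $\varphi:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, concave and nondecreasing, with $\varphi(0)=0$. Write
$$I(\varphi)=\int_0^\infty\frac{\varphi(s)}{(1+s)^2}\,ds .$$
We shall need $I(\sqrt s)=\pi/2$ and $I(\min(s,\theta))=\log(1+\theta)$.

**Theorem 2.** *Under (1), every protocol satisfies*
$$\lambda\epsilon_M+\epsilon_W/\lambda\ \ge\ \Big(\frac{\pi}{\sqrt2}-o(1)\Big)\nu, \tag{3}$$
*and, for every admissible $\varphi$,*
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_m\varphi\Big(\frac{e_m^2}{2\nu^2}\Big)\ \ge\ I(\varphi). \tag{4}$$
*The greedy protocol attains (3) asymptotically. It also attains (4) for every bounded admissible $\varphi$.*

Varying $\lambda$ gives two analogues of Pittel's hyperbola. Any finite limit point of $(\epsilon_M/\nu,\epsilon_W/\nu)$ has product at least $9\pi^2/64$ for concession protocols, and at least $\pi^2/8$ in general. The equality cases attain every point of these two curves.

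### 2.4 Success probability of a test

Ranks in one list are dependent, so failed tests carry information. We first show that it is negligible.

Let $H$ be the history, including the random numbers of the protocol. Let $G$ be the event that no agent is ranked $\delta$ or better by more than $2\delta$ agents. Chernoff's bound gives $\mathbb P(G^c)\le2Ne^{-\delta/3}$. Put $p=\alpha/N^2$, so that $Np=\nu^{-2}$.

**Lemma 1.** *Let $\delta=o(N)$. If $\mathbb P(G^c\mid H)\le N^{-3}$, the next test succeeds with conditional probability between $(1-\eta)p$ and $(1+\eta)p$, where $\eta=O(\delta/N)$.*

*Proof.* Let the test be $(m,w,x,y)$, and let $A=\{h(m,w)=x,\ f(w,m)=y\}$. On $A$, the earlier tests of this pair fail whether or not it is acquainted. The success probability is therefore $\alpha\,\mathbb P(A\mid H)$.

We estimate this by the standard method of switchings. Given $H$ and the acquaintances, the lists are uniform among those consistent with $H$. Exchange $w$ with another woman $w'$ in the list of $m$, and exchange $m$ with another man $m'$ in the list of $w$. Only the pairs $(m,w)$, $(m,w')$ and $(m',w)$ change ranks. Their earlier tests all failed, since $m$ and $w$ are single. The new lists are thus consistent with $H$ unless one of these pairs lands on ranks already tested. This cannot happen to a pair with a rank above $\delta$.

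On $A\cap G$, choose $w'$ with $h(m,w'),f(w',m)>\delta$ and $m'$ with $f(w,m'),h(m',w)>\delta$. There are at least $(N-3\delta)^2$ choices. Each leaves all three pairs with a rank above $\delta$, and the result determines both the choice and the original lists. Hence
$$\mathbb P(A\mid H)\le(N-3\delta)^{-2}+N^{-3}.$$

Making only the first exchange shows in the same way that $\mathbb P(\{h(m,w)=x'\}\cap G\mid H)\le(N-3\delta)^{-1}$ for each $x'\le\delta$. The same bound holds for $f(w,m)$. So the event $B=\{h(m,w)>\delta,\ f(w,m)>\delta\}$ has conditional probability $1-O(\delta/N)$.

On $B$, exchange $w$ into position $x$ and $m$ into position $y$. The displaced agents move above $\delta$, and $(m,w)$ lands on untested ranks. This maps $B$ into $A$, preserves consistency and is at most $N^2$ to one. Hence $\mathbb P(A\mid H)\ge N^{-2}\,\mathbb P(B\mid H)$. ∎

By Doob's inequality, the martingale $\mathbb P(G^c\mid H)$ ever exceeds $N^{-3}$ with probability at most $2N^4e^{-\delta/3}$. From that moment on, decide the tests by independent coins of probability $p$, and stop if the protocol is undefined on the resulting history. When $\delta$ is at least of order $\sqrt N$, this changes the expectations in our theorems by $o(1)$. We may therefore assume that the $t$-th test always has conditional success probability
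$$(1-\eta)p\le p_t\le(1+\eta)p. \tag{5}$$

### 2.5 Energy of the optimal protocols

We prove the upper bounds of both theorems together. Set
$$\psi=\max(\lambda x,y/\lambda),\quad \kappa=1,\quad\gamma=\tfrac32\qquad\text{for Theorem 1},$$
$$\psi=\lambda x+y/\lambda,\quad \kappa=\tfrac12,\quad\gamma=1\qquad\text{for Theorem 2}.$$
In round $n$ the protocol tests the *shell* $n-1<\psi\le n$, in order of increasing $e$. The threshold plays no role up to round $n_*=\lfloor\delta/\max(\lambda,1/\lambda)\rfloor$. Later marriages only lower the energy, so we ignore them.

The first $n$ shells contain $A_n=\kappa n^2+O(n)$ points, and shell $n$ contains $d_n=A_n-A_{n-1}=O(n)$. The mean of $e$ over a nonempty shell $n$ is at most $\gamma n+O(1)$. This is clear in the second case. In the first, the shell splits into rows and columns, on each of which one term of $e$ is at most $n$ and the other has mean at most $n/2+O(1)$.

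Let $K_n$ be the expected number of single men after round $n$. Every pair still single after the round has undergone all $d_n$ tests. By (5) and Jensen's inequality,
$$(1-\eta)\,p\,d_nK_n^2\ \le\ K_{n-1}-K_n\ \le\ (1+\eta)\,p\,d_nNK_{n-1}.$$
Since $Npd_n=o(1)$, the right inequality gives $K_n=(1-o(1))K_{n-1}$. The left one then gives $1/K_n-1/K_{n-1}\ge(1-o(1))pd_n$. Thus, uniformly in $n\le n_*$,
$$K_n\le(1+o(1))\frac{N}{1+A_n/\nu^2}. \tag{6}$$

The tests that a pair undergoes in a round are the cheapest ones of the shell, so their mean cost is at most $\gamma n+O(1)$. By (5), the marriages of round $n$ contribute at most $(1+o(1))(\gamma n+O(1))(K_{n-1}-K_n)$ to $\mathbb E\sum_m e_m$. Summing by parts and using (6) and (1),
$$\mathbb E\sum_me_m\le(1+o(1))\,\gamma\sum_{n<n_*}K_n+O(N)+O(\delta K_{n_*})\le\Big(\frac{\gamma\pi}{2\sqrt\kappa}+o(1)\Big)N\nu .$$
The constant is $3\pi/4$ in the first case and $\pi/\sqrt2$ in the second.

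For the greedy protocol, (6) also bounds the expected fraction of men with $e_m^2/2\nu^2>s$ by $1/(1+s)+o(1)$. Integrating against $d\varphi(s)$ gives the upper bound matching (4) for bounded $\varphi$.

First Choice without a threshold has the same asymptotic energy. Indeed, for $\delta=\lfloor N^{0.9}\rfloor$ we have $K_\delta=O(N^{0.2})$, so the agents left at that stage contribute only $O(N^{1.2})$ to the expected total.

## 3 Exposure distribution in adaptive search

The lower bounds rest on a statement that does not involve preference lists.

A *trial process* starts with $N$ single men and $N$ single women. It runs for a bounded number of steps and is adapted to an arbitrary filtration. At step $t$, either nobody is tried, or a pair of singles determined by the past is tried and marries with conditional probability $p_t$. There are no other marriages. Counting marriages gives
$$\mathbb E\sum_tp_t\le N. \tag{7}$$

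The *exposure* $s_{mw}$ of a pair is $N$ times the sum of $p_t$ over its trials so far. If $m$ marries $w$, let $\ell_m$ be their exposure just before the successful trial. If he stays single, let $\ell_m=\infty$. The *mesh* $\sigma$ is a deterministic upper bound on $Np_t$.

**Theorem 3.** *For trial processes with mesh $\sigma\to0$, any admissible $\varphi$ and any $\theta_N\to\infty$,*
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_m\varphi\big(\min(\ell_m,\theta_N)\big)\ \ge\ I(\varphi). \tag{8}$$

The proof has two parts. Marriages can be made at low exposure only by leaving much exposure on the pairs that remain single. On the other hand, those pairs cannot carry much exposure.

Throughout, $k=uN$ is the number of single men, $S$ is the sum of $s_{mw}$ over the $k^2$ single pairs, and $C$ is the sum of $\ell_m$ over married men.

### 3.1 Exposure of the couples

**Lemma 2.** *Fix $\Theta,\beta>0$. Suppose that exposures never exceed $\Theta$, that always $u\ge\beta$, and that $\sigma\to0$. Then at the end of the process*
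$$\mathbb E\Big[C+\frac Sk\Big]\ge N\,\mathbb E\log\frac1u-o(N).$$

*Proof.* Define
$$\Phi=C+\frac Sk-N\sum_{j=k+1}^N\frac1j,\qquad Q=\min_{(c_m),(c_w)}\ \sum_{m,w\text{ single}}(s_{mw}-c_m-c_w)^2 .$$
Both start at zero. The residuals of this least-squares problem are
$$z_{mw}=s_{mw}-\bar s_{m\cdot}-\bar s_{\cdot w}+\bar s,$$
where the bars denote row, column and overall means over single pairs. They satisfy $|z_{mw}|\le2\Theta$.

Suppose $(m,w)$ is tried at step $t$, and write $z=z_{mw}$. A failure increases $\Phi$ by $Np_t/k$. A success changes it by
$$s_{mw}+\frac{S-k\bar s_{m\cdot}-k\bar s_{\cdot w}+s_{mw}}{k-1}-\frac Sk-\frac Nk=\frac{k}{k-1}\,z-\frac Nk .$$
The conditional drift of $\Phi$ is therefore
$$p_t\Big(\frac{k}{k-1}\,z-\frac{Np_t}{k}\Big)=p_t\big(z+O(1/k)\big).$$

To bound the change in $Q$, keep the old minimizers. A success removes terms and cannot increase $Q$. A failure increases it by at most $2Np_tz+(Np_t)^2$. So the drift of $Q/2N$ is at most $p_t(z+O(\sigma))$.

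It follows that $\Phi-Q/2N$ has drift at least $-p_t\,O(\sigma+1/k)$. By (7) and $Q\ge0$, we get $\mathbb E\Phi\ge-o(N)$ at the end. Finally, $\sum_{j=k+1}^N1/j\ge\log(1/u)-1/k$. ∎

### 3.2 Exposure of the singles

**Lemma 3.** *Fix $\Theta$ and suppose that exposures never exceed $\Theta$. No assumption on the mesh is needed. At the end of the process,*
$$\frac{S}{N^2}\le u(1-u)+X,\qquad\text{where } X\ge0 \text{ and } \mathbb EX=O(N^{-1/2}).$$

*Proof.* For each agent $i$, let $v_i$ be the product of $1-p_t$ over the trials involving $i$ so far. These $p_t$ sum to at most $\Theta$, and each is at most $\Theta/N$. So $e^{-2\Theta}\le v_i\le1$ for large $N$.

For each pair define two sums over its trials,
$$P_{mw}=\sum_t p_t\frac{v_w}{v_m},\qquad P_{wm}=\sum_t p_t\frac{v_m}{v_w},$$
with the weights $v$ evaluated just before each trial. Both sums are $O(1/N)$. Put
$$Y_m=\sum_{w\text{ single}}\frac{P_{mw}}{v_w},\qquad Y_w=\sum_{m\text{ single}}\frac{P_{wm}}{v_m}.$$
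Applying $q+1/q\ge2$ trial by trial gives $(v_m/v_w)P_{mw}+(v_w/v_m)P_{wm}\ge2s_{mw}/N$. Summing over single pairs,
$$\frac{2S}{N}\le\sum_{m\text{ single}}v_mY_m+\sum_{w\text{ single}}v_wY_w . \tag{9}$$

Let $\xi_t$ indicate success at step $t$, and let $\zeta_t=(p_t-\xi_t)/(1-p_t)$. These are martingale differences with conditional variance $p_t/(1-p_t)$.

Suppose woman $w$ is tried at step $t$, and man $m$ is single afterwards. We claim that $Y_m-1/v_m$ changes by exactly $(P_{mw}/v_w)\zeta_t$, with the coefficient evaluated before the step.

- If $w$ is tried with another man, her term in $Y_m$ is divided by $1-p_t$ on failure and removed on success. Either change equals $(P_{mw}/v_w)\zeta_t$.
- If she is tried with $m$, the trial failed. Her term changes as before and gains in addition $p_t/(v_m(1-p_t))$. This is also the increase of $1/v_m$.

Hence every single man satisfies $Y_m=1/v_m-1+D_m$. Here $D_m$ is the martingale obtained by summing $(P_{mw}/v_w)\zeta_t$ over all trials, whether or not $m$ is still single. By (7), $\mathbb ED_m^2=O(1/N)$.

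Similarly, $V=\sum_{m\text{ single}}1/v_m$ is a martingale. It starts at $N$ and changes by $\zeta_t/v_m$ when $m$ is tried, so $\mathbb E(V-N)^2=O(N)$. The inequality $v\ge2u-u^2/v$ gives
$$\sum_{m\text{ single}}v_m\ge2uk-u^2V\ge u^2N-|V-N|.$$
Therefore
$$\sum_{m\text{ single}}v_mY_m=\sum_{m\text{ single}}(1-v_m+v_mD_m)\le Nu(1-u)+|V-N|+\sum_m|D_m| .$$
The last two terms have expectation $O(\sqrt N)$. The same bound holds for the women, and (9) completes the proof. ∎

### 3.3 Proof of Theorem 3

First take $\varphi(s)=\min(s,\theta)$, and fix $\beta\in(0,1)$. Modify the process by disregarding every trial of a pair whose exposure is already at least $\theta$. Agents married in a disregarded trial count as single in the modified process, although they are never tried again. Also disregard all trials once the modified process has only $\lceil\beta N\rceil$ single men.

The result is a trial process for the same filtration. It has $u\ge\beta$, and its exposures are at most $\theta+1$ for large $N$. Let $C,S,k,u$ refer to its final state, and let $\ell_m$ refer to the original process. If $k>\lceil\beta N\rceil$, all $k$ remaining men have $\ell_m\ge\theta$. So in every case
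$$\sum_m\min(\ell_m,\theta)\ge C+\theta k-\theta\lceil\beta N\rceil .$$

Lemma 3 gives $S/(kN)\le1-u+X/\beta$. Combining this with Lemma 2,
$$\frac1N\,\mathbb E[C+\theta k]\ \ge\ \mathbb E\Big[\log\frac1u-1+(1+\theta)u\Big]-o(1)\ \ge\ \log(1+\theta)-o(1),$$
because the bracket is minimized at $u=1/(1+\theta)$. Letting $\beta\to0$ proves (8) for this $\varphi$.

Any admissible $\varphi$ is an increasing limit of finite nonnegative combinations of the functions $\min(s,\theta)$. To see this, interpolate $\varphi$ linearly on finer and longer dyadic grids, and keep the interpolant constant beyond the grid. Monotone convergence gives the general case. ∎

## 4 From exposure to energy

By (5), a protocol is a trial process of mesh $O(1/N)$. Let $T_{mw}$ be the set of rank pairs $(x,y)$ tested for $(m,w)$ during the entire run. After $j$ tests the pair has exposure at most $(1+\eta)j/\nu^2$.

Write each marriage as a successful test and take conditional expectations. For admissible $\varphi$, which satisfies $\varphi((1+\eta)s)\le(1+\eta)\varphi(s)$, and for any $F\ge0$, we obtain
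$$\mathbb E\sum_{m\text{ married}}\varphi(\ell_m)\le(1+\eta)^2\,p\ \mathbb E\sum_{m,w}\ \sum_{j=0}^{|T_{mw}|-1}\varphi(j/\nu^2), \tag{10}$$
$$\mathbb E\sum_{m\text{ married}}F(e_m)\ge(1-\eta)\,p\ \mathbb E\sum_{m,w}\ \sum_{(x,y)\in T_{mw}}F(e(x,y)). \tag{11}$$
It remains to compare the two inner sums. We shall apply Theorem 3 with $\theta_N=\delta^2/\nu^2$.

### 4.1 Triangles

At most $c^2/2$ pairs of positive integers satisfy $e(x,y)\le c$, since their unit squares $[x-1,x]\times[y-1,y]$ lie in a triangle of that area. So the $j$-th smallest value of $e$ on any set $T$ of rank pairs satisfies $e^2/2\ge j$.

Take $F(e)=\varphi(e^2/2\nu^2)$. The inner sum of (11) is then at least that of (10). A single man has $F(e_m)\ge\varphi(\theta_N)$. Consequently
$$\mathbb E\sum_m\varphi\Big(\frac{e_m^2}{2\nu^2}\Big)\ge(1-O(\eta))\ \mathbb E\sum_m\varphi\big(\min(\ell_m,\theta_N)\big).$$
Theorem 3 gives (4), and the choice $\varphi(s)=\sqrt s$ gives (3). Together with Section 2.5, this proves Theorem 2. ∎

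The same argument settles the corresponding query-commit problem.

**Corollary.** *Join each of the $N^2$ pairs by $J$ parallel edges, all present independently with probability $p$, where $Np\to0$ and $JNp\to\infty$. Let the $j$-th edge of each pair cost $\varphi(jNp)$, with $\varphi$ bounded and admissible, and charge $\sup\varphi$ for each unmatched man. The least expected cost per man over all adaptive query-commit policies tends to $I(\varphi)$. Querying the cheapest available edge first attains this limit.*

*Proof.* Put $\eta=0$ and $\nu^{-2}=Np$. Any $j$ edges of a pair cost at least $\sum_{i\le j}\varphi(iNp)$ in total, so the comparison of (10) with (11) and Theorem 3 give the lower bound. The derivation of (6), with one edge per pair in each round and $A_n=n$, gives the upper bound. ∎

### 4.2 Rectangles

Write $[a]=\{1,\dots,a\}$. In a concession protocol, consider the last round that $m$ and $w$ both begin as singles, and let $a,b$ be their cutoffs before its update. Then $T=T_{mw}$ satisfies
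$$[a]\times[b]\subseteq T\subseteq[a+r]\times[b+r].$$
We claim that, uniformly over such sets,
$$\sum_{(x,y)\in T}e(x,y)\ge(1-o(1))\,|T|^{3/2}-o(N^{3/2}). \tag{12}$$

Choose $g$ with $r\ll g\ll\sqrt N$. If $a,b\ge g$, the sum is at least
$$ab\,\frac{\lambda a+b/\lambda}{2}\ge(ab)^{3/2}\ge(1+r/g)^{-3}\,|T|^{3/2}.$$
If $a<g$, each value of $y$ occurs at most $2g$ times in $T$, so the sum is at least $|T|^2/(4g\lambda)$. This is at least $|T|^{3/2}$ unless $|T|<16g^2\lambda^2$, in which case $|T|^{3/2}=o(N^{3/2})$. The case $b<g$ is symmetric, and (12) follows.

For $\varphi(s)=\sqrt s$, the inner sum of (10) is at most $2|T|^{3/2}/(3\nu)$. Inserting (12) into (11) with $F(e)=e$, and using $pN^2\le1$, we find
$$\mathbb E\sum_{m\text{ married}}e_m\ge(1-o(1))\,\frac{3\nu}{2}\ \mathbb E\sum_{m\text{ married}}\sqrt{\ell_m}-o(N\nu).$$
A single man has $e_m\ge2\delta\ge\frac{3\nu}{2}\sqrt{\theta_N}$. Theorem 3 now gives
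$$\mathbb E\sum_me_m\ge\Big(\frac32\cdot\frac\pi2-o(1)\Big)N\nu,$$
which is (2). Together with Section 2.5, this proves Theorem 1. ∎

## 5 The unlucky agents

### 5.1 Fat tails

Laureti and Zhang observed a fat tail in the FC energy distribution and attributed it to the impossibility of divorce. Theorem 2 shows that, under (1), no protocol removes it. Taking $\lambda=1$ and $\varphi(s)=\min(s,\theta)$,
$$\liminf_{N\to\infty}\frac1N\,\mathbb E\sum_m\min\Big(\frac{e_m^2}{2\nu^2},\,\theta\Big)\ge\log(1+\theta)\qquad\text{for every }\theta>0 .$$
In particular, the mean square of the individual energy, measured in units of $\nu$, tends to infinity for every protocol.

### 5.2 Singles

With a lower threshold, a positive fraction of the agents stays single. Call a protocol *exhaustive* if it stops only when no test is available. By this measure First Choice is as bad as an exhaustive protocol can be.

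**Theorem 4.** *Replace (1) by $\delta/\nu\to\tau\in(0,\infty)$. Every exhaustive protocol leaves an expected fraction of singles at most $1/(1+\tau^2)+o(1)$. First Choice attains this bound.*

*Proof.* By (5), exposures are bounded, and at the end every single pair has exposure $\tau^2+o(1)$. Lemma 3 gives $(1+\tau^2)\,\mathbb Eu^2\le\mathbb Eu+o(1)$. The bound follows from $\mathbb Eu^2\ge(\mathbb Eu)^2$.

For First Choice, let $u_n$ be the fraction of singles after round $n$. The number of marriages minus $\sum p_t$ is a martingale of variance at most $N$. The sum of $p_t/N$ over round $n$ lies between $(1-\eta)(2n-1)u_n^2/\nu^2$ and $(1+\eta)(2n-1)u_{n-1}^2/\nu^2$. By Doob's inequality,
$$u_n=1-\sum_{j\le n}\frac{2j-1}{\nu^2}\,u_{j-1}^2+o(1)$$
in probability, uniformly in $n\le\delta$. Gronwall's lemma compares this with the solution of $du/ds=-u^2$ and gives $u_n=(1+n^2/\nu^2)^{-1}+o(1)$. Take $n=\delta$. ∎

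Lemma 3 allows any mesh, so it also applies to the random bipartite graph with edge probability $c/N$. Greedy matching under any adaptive order of probing the pairs, run to exhaustion, covers an expected fraction at least $c/(1+c)-o(1)$ of the vertices. For $c=1$ and $c=2$ this is $1/2$ and $2/3$. Gravin, Tang and Wang [12] proved $0.459$ and $0.552$ for orders fixed in advance, on the wider class of regular stochastic graphs.

Serving the men one at a time in this graph leaves a fraction $\log(2-e^{-c})/c$ single [4], which is less than $1/(1+c)$. Staggering therefore helps when only the number of singles counts. That cost is a step function of the exposure, so it falls outside the concave class of Theorem 3.

## 6 Market implications

For complete information ($\alpha=1$), the results place two values next to the classical ones.

| Institution | Average energy divided by $\sqrt N$ |
|---|---|
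| Ground State [10] | $\approx0.81$ |
| Optimal Stable State [11] | $1$ |
| Best protocol (Theorem 2) | $\pi/(2\sqrt2)\approx1.111$ |
| Best concession protocol, First Choice (Theorem 1) | $3\pi/8\approx1.178$ |

An intermediary who sees only the completed deals gains nothing, to leading order, from that record. Both optimal protocols follow a timetable fixed in advance and treat all members of a sex alike. The only improvement on First Choice comes from trading one partner's rank against the other's, which replaces the rectangles of Section 4 by triangles and is worth the factor $2\sqrt2/3$.

These conclusions are asymptotic and assume the threshold (1). They do not cover agents who adapt their cutoffs to private information, such as the proposals they have received, and they say nothing about individual incentives. Within the threshold (1), reaching the stable optimum requires either information beyond the record of marriages or the possibility of undoing a match.
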